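\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\cH{{\mathcal H}}
\def\cE{{\mathcal E}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\ve{{\bf e}}
\def\one{{\bf 1}}
\def\Rk{{\rm R}_{\rm KKT}}
\def\sign{\operatorname{sign}}

\begin{document}

\title{The augmented Lagrangian method for support vector machines in the large-sample limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse semismooth Newton based augmented Lagrangian method of Niu et al.\ trains a support vector machine through its dual problem and stops when a relative KKT residual falls below a tolerance. Its convergence theory concerns one fixed sample. We ask what the method returns as the sample size $n$ tends to infinity. We find the limit of every outer iterate in closed form, and this limit is the same for all universal kernels. All iterates from a zero start are simultaneously Bayes consistent, and their limit stops moving once the penalty parameters add up to $C$. On noisy data, with fixed penalty parameters and tolerance, the method terminates before its iterates become sparse. The accuracy of the output is not due to the stopping criterion. For the Gaussian kernel, the criterion guarantees consistency for all distributions if and only if the tolerance is $O(n^{-1/2})$, and for all distributions with a density if and only if it is $\exp(-\omega(\log n/\log\log n))$. For every fixed tolerance and every noisy distribution with a density, it accepts classifiers whose error tends to that of the nearest neighbor rule.
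\end{abstract}

\textbf{Keywords}: support vector machines, augmented Lagrangian method, relative KKT residual, universal consistency

\section{Introduction}

Support vector machines (SVMs) are usually trained through a dual quadratic program. Let $(z_i,y_i)\in Z\times\{\pm1\}$, $i=1,\ldots,n$, be a training set with $Z=[-1,1]^q$. Let $K$ be a kernel with reproducing kernel Hilbert space $\cH$ and feature map $\phi(z)=K(z,\cdot)$. The main example is the radial basis function (RBF) kernel $K(z,z')=\exp(-\|z-z'\|^2/2\alpha)$. The dual of the C-support vector classification problem \cite{CV} is
\begin{equation}\label{P}
\min_{x\in\Omega}\Big\{d(x):=\frac12x^TQx-\ve^Tx\Big\},\qquad \Omega:=\{x\in[0,C]^n\mid y^Tx=0\},
\end{equation}
where $Q_{ij}=y_iy_jK(z_i,z_j)$ and $\ve$ is the vector of ones. A vector $x$ and an offset $b$ define the classifier $\sign(f_x+b)$, where $f_x:=\sum_ix_iy_i\phi(z_i)$.

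Niu, Wang, Tang, Wang and Song \cite{Niu} solve \eqref{P} by a sparse semismooth Newton based augmented Lagrangian (SSsNAL) method. With $\Pi$ the projection onto $\Omega$, they stop this method and its competitors when
\begin{equation}\label{test}
\Rk(x):=\frac{\|r(x)\|}{1+\|x\|}<\tau,\qquad r(x):=x-\Pi(x-Qx+\ve).
\end{equation}
They observe that a few outer iterations suffice at all the sample sizes tested, and that little accuracy is gained by going below $\tau=10^{-3}$. They attribute the speed of the method to the small number of free variables, i.e., those with $0<x_i<C$, which is the order of the reduced Newton system. On the other hand, in one of their Nystr\"om experiments three solvers satisfy \eqref{test} on the same problem with test accuracies $71.3\%$, $60.3\%$ and $77.1\%$. Since the method is meant for large samples, it is natural to ask what it returns as $n\to\infty$, and how much of the answer is guaranteed by \eqref{test}.

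The existing theory does not settle this. The convergence results for augmented Lagrangian (AL) methods \cite{Rock,Niu,YL} and the error bounds behind them (see \cite{LL} for a recent account) treat a fixed sample, with constants that depend on it. The statistical results on consistency \cite{St05,Zhang} and sparseness \cite{St03,BT} concern minimizers of a regularized risk. The first AL iterate from zero is such a minimizer, for a Huberized hinge loss, but each later iterate uses a loss that depends on the whole sample through the earlier ones. Dual iterations have been studied as regularization methods for separable data and their perturbations in \cite{APRV}, and data-dependent early stopping of a first-order method in \cite{HV}.

The closest work on stopping criteria is that of Hush, Kelly, Scovel and Steinwart \cite{HKSS} and of List, Hush, Scovel and Steinwart \cite{LHSS}; see also \cite{SHS}. It converts bounds on the dual objective or on a gap into bounds on the primal objective, and thus gives sufficient conditions for learning. The residual \eqref{test} behaves differently from a gap, because each entry of $r(x)$ is at most $C$ in size however large the corresponding gradient is. To our knowledge, neither the limit of the AL iterates nor a necessary tolerance for \eqref{test} has been determined.

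We keep $C$ and the kernel fixed and draw the examples independently from a distribution with Bayes error $R^*$. Our answer has three parts.
\begin{itemize}
\item[(I)] The AL iterates follow an explicit path that does not depend on the kernel (Theorem \ref{T1}). From a zero start, the output is consistent under every stopping rule. On noisy data, the iterates have a linear number of free variables as long as the sum of the penalty parameters stays bounded, and a bounded sum is enough to satisfy \eqref{test}.
\item[(II)] For the RBF kernel, \eqref{test} with $\tau=\tau_n$ guarantees consistency for all distributions exactly when $\tau_n=O(n^{-1/2})$. For every other sequence $\tau_n\to0$, the worst limiting error jumps from $R^*$ to exactly $R^*(2-3R^*)/(1-R^*)$ (Theorem \ref{T2}).
\item[(III)] For inputs with a density, the exact condition is $\log(1/\tau_n)\log\log n/\log n\to\infty$. A fixed tolerance, however small, admits the nearest neighbor error of Cover and Hart \cite{CH} on every noisy distribution of this kind (Theorem \ref{T3}).
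\end{itemize}

Section \ref{S2} collects a duality inequality and some probabilistic tools. Section \ref{S3} treats the AL iterates, Section \ref{S4} treats the stopping criterion, and Section \ref{S5} gives conclusions.

\textbf{Notations:} We write $[v]$ for the entrywise projection of $v$ onto $[0,C]$, $\langle u,v\rangle_n:=u^Tv/n$ and $\|v\|_n:=\|v\|/\sqrt n$. A function of $(z,y)$ is identified with the vector of its sample values, so that $Qx=yf_x$. The empirical distribution is $P_n$, and $Pg$ and $P_ng$ denote integrals. For functions, $\|\cdot\|_\infty$ is the supremum norm on $Z$. Finally, $\sign0:=1$ and $\Lambda_n:=\log n/\log\log n$.

\section{Preliminaries}\label{S2}

Throughout, $K$ is continuous, $K(z,z)\le1$, and $K$ is universal, i.e., $\cH$ is dense in the continuous functions on $Z$. The RBF kernel has these properties. Note that $\|f\|_\infty\le\|f\|_\cH$ and $\|f_x\|_\cH\le\|x\|_1$. Also, $\Pi(v)=[v-by]$ for any multiplier $b$ with $y^T[v-by]=0$.

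The examples form an i.i.d.\ sequence with law $P$, under which both labels have positive probability. Put
\[
\eta(z):=P(y=1\mid z),\qquad m:=\min\{\eta,1-\eta\},\qquad s:=\sign(2\eta-1).
\]
The error of a function $F$ is $R(F):=P(y\ne\sign F(z))$. Then $R^*=\E m$ and
\begin{equation}\label{excess}
0\le R(F)-R^*\le\E\big[(1-2m)\one\{sF\le0\}\big].
\end{equation}
The hinge risks are $\cE(F):=P(1-yF)_+$ and $\cE_n(F):=P_n(1-yF)_+$. We begin with a perturbed form of the usual duality computation.

\begin{proposition}\label{dual}
Let $x\in\Omega$, $f\in\cH$, $F=f+b$ and $\rho\in\R^n$ satisfy $x=[x+\ve-yF+\rho]$. Then for all $h\in\cH$ and $\beta\in\R$,
\[
C\cE_n(F)+\frac1n\langle f_x,f-h\rangle_\cH\le C\cE_n(h+\beta)+\frac Cn\|\rho\|_1 .
\]
\end{proposition}

\begin{proof}
Let $g_i=1-y_iF(z_i)$. The hypothesis gives $x_i(g_i+\rho_i)=C(g_i+\rho_i)_+$, and hence $C(g_i)_+\le x_ig_i+C|\rho_i|$. Since $y^Tx=0$,
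\[
\sum_ix_ig_i+\langle f_x,f-h\rangle_\cH=\sum_ix_i\big(1-y_i(h(z_i)+\beta)\big)\le Cn\,\cE_n(h+\beta).\qedhere
\]
\end{proof}

We shall use the Remez inequality of Brudnyi and Ganzburg \cite{BG}: if $\pi$ is a polynomial of degree at most $D$ and $A\subset Z$ has Lebesgue measure $|A|>0$, then $\|\pi\|_\infty\le(c_q/|A|)^D\sup_A|\pi|$, where $c_q=4q|Z|$.

\begin{proposition}\label{poly}
Let $K$ be the RBF kernel, $D_n:=\lceil5\Lambda_n\rceil$, and $n$ large. Every $F=f+b$ with $\|f\|_\cH\le Cn$ is uniformly within $1/n$ of a polynomial of degree less than $D_n$. Consequently,
\begin{equation}\label{remez}
\|F\|_\infty\le3\lambda\Big(\frac{c_q}{|\{z\in Z:|F(z)|\le\lambda\}|}\Big)^{D_n}\qquad\forall\,\lambda\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
The $D$th derivative of $\phi$ in a unit direction has squared norm $(2D-1)!!/\alpha^D\le(2/\alpha)^DD!$. So the Taylor polynomial of $F$ of degree $D-1$ at the origin has error at most $Cn(2q/\alpha)^{D/2}/\sqrt{D!}$ on $Z$. For $D=D_n$ we have $D!=n^{5+o(1)}$, and the error is at most $n^{-3/2+o(1)}$. The Remez inequality for this polynomial gives \eqref{remez}.
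\end{proof}

We call a sequence $F_n=f_n+b_n$ \emph{admissible} if $\|f_n\|_\cH=O(\sqrt n)$, or if $K$ is the RBF kernel and $\|f_n\|_\cH\le Cn$. The offsets are unrestricted, and $F_n$ may depend on the sample in any way. The next result combines standard Rademacher and covering arguments \cite{BM,Zhou}.

\begin{proposition}\label{ulln}
Let $\ell(z,y,t)$ be bounded, measurable and uniformly Lipschitz in $t$. Suppose that, for some $T$, it is constant in $t$ on $(-\infty,-T]$ and on $[T,\infty)$. Then almost surely, $(P_n-P)\ell(z,y,F_n(z))\to0$ for all admissible sequences.
\end{proposition}

\begin{proof}
We may assume that $|b_n|\le\|f_n\|_\cH+T$. Consider first the ball $\|f\|_\cH\le B\sqrt n$, and fix $\varepsilon>0$. The compact set $\phi(Z)$ lies within $\varepsilon$ of a finite dimensional subspace $V$. Write $f=f_1+f_2$ with $f_1\in V$ and $f_2\perp V$. For fixed $(f_1,b)$, symmetrization and contraction show that the supremum over $f_2$ of $|(P_n-P)\ell|$ has mean $O(B\varepsilon+n^{-1/2})$. By McDiarmid's inequality, it exceeds its mean by $\varepsilon$ with exponentially small probability. The pairs $(f_1,b)$ have an $\varepsilon$-net of size polynomial in $n$. A union bound and the Borel--Cantelli lemma, for rational $B$ and $\varepsilon$, prove the claim.

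In the RBF case, Proposition \ref{poly} reduces the claim to polynomials of degree less than $D_n$ and supremum norm $O(n)$. These have a $1/n$-net of size $\exp(O(D_n^q\log n))=\exp(o(n))$, and we conclude in the same way by Hoeffding's inequality.
\end{proof}

Below, Proposition \ref{ulln} and the law of large numbers are applied only to countably many nonrandom functions and to their uniform limits. We therefore fix a sample path on which all these statements hold, $P_n\to P$ weakly, and all examples lie in the support of $P$. On this path we pass to subsequences freely, and we usually drop the index $n$.

\begin{proposition}\label{cons}
$(a)$ If $F_n$ is admissible and $\limsup\cE_n(F_n)\le\cE(h)$ for all $h\in\cH$, then $R(F_n)\to R^*$.

$(b)$ If $x\in[0,C]^n$ and $\|f_x\|_\cH=o(n)$, then $\langle x,yg\rangle_n\to0$ for each fixed bounded measurable function $g$ on $Z$.
\end{proposition}

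\begin{proof}
For $(a)$ we follow \cite{Zhang}. By universality, $\inf_h\cE(h)\le\cE(s)=2R^*$. Let $\hat F$ be the truncation of $F_n$ to $[-1,1]$. Since $1-y\hat F\le(1-yF_n)_+$, Proposition \ref{ulln} gives
\[
2R^*+\E[(1-2m)(1-s\hat F)]=P(1-y\hat F)\le2R^*+o(1),
\]
and \eqref{excess} applies. Part $(b)$ follows from universality and the bound
\[
|\langle x,yg\rangle_n|\le\|f_x\|_\cH\|h\|_\cH/n+CP_n|g-h|,\qquad h\in\cH.\qedhere
\]
\end{proof}

\section{The SSsNAL method for large samples}\label{S3}

In this section, we derive estimates that are uniform in the iteration number and then identify the limit of the iterates.

\subsection{The outer iteration}

At step $k$, the method of \cite{Niu} computes an approximate minimizer $w^{k+1}$ of an inner problem and sets
\[
x^{k+1}=\Pi\big(x^k-\sigma_k(Qw^{k+1}-\ve)\big)=\big[x^k+\sigma_k(\ve-Qw^{k+1}-b^{k+1}y)\big].
\]
Here $\sigma_k$ is the penalty parameter and $\sigma_kb^{k+1}$ is a multiplier of the projection. The gradient of the inner objective at $w^{k+1}$ is $\delta^{k+1}:=Q(w^{k+1}-x^{k+1})$. In terms of the decision functions $F^k:=f_{x^k}+b^k$, the update reads
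\begin{equation}\label{AL}
x^{k+1}=\big[x^k+\sigma_k(\ve-yF^{k+1}-\delta^{k+1})\big]\in\Omega .
\end{equation}
Put $t_k:=\sigma_0+\cdots+\sigma_{k-1}$ and $t_0:=0$. We assume that the following hold almost surely.
\begin{itemize}
\item[(A1)] $\sigma_k\ge\underline\sigma$ for a constant $\underline\sigma>0$. Apart from this, the $\sigma_k$ may depend on the sample in any way.
\item[(A2)] $\Delta:=\sum_{k\ge1}\|\delta^k\|_n\to0$ as $n\to\infty$.
\item[(A3)] $x^0\in[0,C]^n$, and $\|x^0-\xi_0\|_n\to0$ for a nonrandom measurable $\xi_0:Z\times\{\pm1\}\to[0,C]$.
\end{itemize}

\begin{remark}
(i) The inner criterion $(\mathrm A')$ of \cite{Niu} is $\|\delta^{k+1}\|\le\epsilon_k(\tilde\lambda_{\min}/\sigma_k)^{1/2}$, where $\{\epsilon_k\}$ is a given summable sequence and $\tilde\lambda_{\min}\le n/\operatorname{rank}Q$ is the least positive eigenvalue of $Q$. If the inputs have infinite support, then $\operatorname{rank}Q\to\infty$ by universality, so $(\mathrm A')$ implies (A2).

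(ii) The zero start satisfies (A3). So does a warm start that solves an approximate SVM, for example with a fixed set of random Fourier features, provided its decision functions converge uniformly to a nonrandom $\tilde F$ with $P(y\tilde F=1)=0$. The KKT conditions of that SVM then give $\xi_0=C\one\{y\tilde F<1\}$.
\end{remark}

Let $T:=1+C/\underline\sigma$. For $k\ge1$, let $G^k$ be the entrywise truncation of $yF^k+\delta^k$ to $[-T,T]$, and put
\[
v^k:=(x^{k-1}-x^k)/\sigma_{k-1},\qquad\rho^k:=v^k-\delta^k.
\]
Part $(b)$ below is an inexact version of a classical estimate for the proximal point method \cite{Guler}.

\begin{proposition}\label{apriori}
The following hold uniformly in $k\ge1$.

$(a)$ $x^k=[x^{k-1}+\sigma_{k-1}(\ve-G^k)]$, $\ \langle x^k,G^k\rangle_n\ge-C\Delta$, and $\|f_{x^k}\|_\cH^2=O(n)$.

$(b)$ $x^k=[x^k+\ve-yF^k+\rho^k]$ and $\|\rho^k\|_n\le O(t_k^{-1/2})+4\Delta$.
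\end{proposition}

\begin{proof}
In \eqref{AL}, an entry of $yF^k+\delta^k$ that is at least $T$ forces $x_i^k=0$, and one that is at most $-T$ forces $x^k_i=C$. So the truncation does not change the update and does not decrease the inner product with $x^k$. Thus
\[
CT\ge\langle x^k,G^k\rangle_n\ge\langle x^k,yF^k+\delta^k\rangle_n\ge\|f_{x^k}\|_\cH^2/n-C\Delta,
\]
which proves $(a)$.

By \eqref{AL}, $\ve-yF^k+\rho^k$ is normal to the box at $x^k$. This gives the identity in $(b)$, and shows that $\rho^k$ is a subgradient at $x^k$ of the restriction of $d$ to $\Omega$. By monotonicity, $\langle\rho^j-\rho^{j+1},v^{j+1}\rangle_n\ge0$, whence
\[
\|v^{j+1}\|_n\le\|v^j\|_n+\|\delta^j\|_n+\|\delta^{j+1}\|_n .
\]
Suppose that $\nu:=\|v^k\|_n-3\Delta>0$; otherwise there is nothing to prove. Then $\|v^j\|_n\ge\nu+\Delta$ for $1\le j\le k$. For $2\le j\le k$ it follows that
\[
\big(d(x^{j-1})-d(x^j)\big)/n\ge\sigma_{j-1}\langle\rho^j,v^j\rangle_n\ge\sigma_{j-1}\nu^2 .
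\]
Moreover, $\sigma_0\nu^2\le\sigma_0\|v^1\|_n^2\le C^2/\underline\sigma$. Since $d(x^1)=O(n)$ by $(a)$ and $d\ge-Cn$ on $\Omega$, summation gives $t_k\nu^2=O(1)$.
\end{proof}

\subsection{The limit of the iterates}

Let $S_0(z):=\xi_0(z,1)+\xi_0(z,-1)$. For $t>0$, define
\begin{equation}\label{path}
S_t:=\min\Big\{S_0+2t,\frac{C}{1-m}\Big\},\qquad
\xi_t(z,y):=\begin{cases}m(z)S_t(z),&y=s(z),\\ (1-m(z))S_t(z),&y=-s(z).\end{cases}
\end{equation}
For $t\ge0$ and $\sigma>0$, define
\[
F_{t,\sigma}(z):=s(z)\Big(1-\frac{\xi_{t+\sigma}(z,s(z))-\xi_t(z,s(z))}{\sigma}\Big).
\]
Let $p_k$ be the number of free variables of $x^k$. This is the order of the reduced Newton system at $w^k$ in \cite[Proposition 5]{Niu}.

\begin{theorem}\label{T1}
Under {\rm(A1)--(A3)}, the following hold almost surely as $n\to\infty$.

$(a)$ For every $\bar t<\infty$, uniformly over $k\ge1$ with $t_k\le\bar t$,
\[
\|x^k-\xi_{t_k}\|_n\to0\qquad\text{and}\qquad p_k/n\ge\E\big[(1-m)\one\{0<m<\tfrac12\}\big]-o(1).
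\]

$(b)$ $\sup_{k\ge2}R(F^k)\to R^*$. If $\xi_0=0$, then $\sup_{k\ge1}R(F^k)\to R^*$.

$(c)$ Let the sequence $\{\sigma_j\}$ and the index $k\ge1$ be fixed. Then $F^k\to F_{t_{k-1},\sigma_{k-1}}$ in $P$-measure on $\{0<m<\frac12\}$. If $R^*>0$ and $t_{k-1}\ge C$, then $\Rk(x^k)\to0$.
\end{theorem}

\begin{proof}
Firstly, we check that for $t\ge0$ and $\sigma>0$,
\begin{equation}\label{popstep}
\E[y\,\xi_{t+\sigma}\mid z]=0,\qquad \xi_{t+\sigma}=\big[\xi_t+\sigma(1-yF_{t,\sigma})\big].
\end{equation}
The first identity is immediate, and so is the second for $y=s$. For $y=-s$, the argument of the bracket equals
\[
S_t+2\sigma-mS_{t+\sigma}=(1-m)S_{t+\sigma}+(S_t+2\sigma-S_{t+\sigma}).
\]
Since $S_{t+\sigma}=\min\{S_t+2\sigma,C/(1-m)\}$, the last term is nonnegative and vanishes unless $(1-m)S_{t+\sigma}=C$. This proves \eqref{popstep}. All these functions are bounded and depend continuously, in the supremum norm, on $t\in\{0\}\cup[\underline\sigma,\infty)$ and $\sigma\ge\underline\sigma$. Hence one sample path serves for all such $(t,\sigma)$.

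Secondly, we analyze one step. Fix $k\ge0$ and suppose that, along a subsequence, $t_k\to t$, $\sigma_k\to\sigma<\infty$ and $\|x^k-\xi_t\|_n\to0$. Write $x,F,G$ for $x^{k+1},F^{k+1},G^{k+1}$, and put $\xi=\xi_{t+\sigma}$ and $\bar F=F_{t,\sigma}$. The map $[\,\cdot\,]$ is firmly nonexpansive, so Proposition \ref{apriori}$(a)$ and \eqref{popstep} give
\begin{align*}
\|x-\xi\|_n^2&\le\big\langle x-\xi,\ x^k-\xi_t+\sigma_k(\ve-G)-\sigma(\ve-y\bar F)\big\rangle_n\\
&=\sigma\big(\langle x,y\bar F\rangle_n-\langle\xi,y\bar F\rangle_n+\langle\xi,G\rangle_n-\langle x,G\rangle_n\big)+o(1).
\end{align*}
The first term tends to zero by Proposition \ref{cons}$(b)$, and the second by \eqref{popstep} and the law of large numbers. Let $\hat F$ be the truncation of $F$ to $[-T,T]$. Then $\|G-y\hat F\|_n\le\Delta$, $F$ is admissible, and $P(\xi y\hat F)=0$. So the third term tends to zero by Proposition \ref{ulln}. Finally, $-\langle x,G\rangle_n\le C\Delta$. We conclude that
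\begin{equation}\label{onestep}
\|x^{k+1}-\xi_{t+\sigma}\|_n\to0 .
\end{equation}
Inserting this into the update gives $P_n|\xi-[\xi_t+\sigma(1-y\hat F)]|\to0$. The bracket is unchanged when $\hat F$ is replaced by $F$, so Proposition \ref{ulln} yields
\begin{equation}\label{popconv}
P\big|\xi_{t+\sigma}-[\xi_t+\sigma(1-yF^{k+1})]\big|\to0 .
\end{equation}

Now let $k=k(n)$ be any indices with $t_k\le\bar t$. Then $k\le\bar t/\underline\sigma$. Every subsequence therefore has a further subsequence on which $k$ is constant and $\sigma_0,\ldots,\sigma_{k-1}$ converge. Induction with (A3) and \eqref{onestep} proves the first claim of $(a)$. For $t\ge\underline\sigma$ we have
\begin{equation}\label{interior}
m\min\{2\underline\sigma,C\}\le\xi_t(z,s)\le Cm/(1-m).
\end{equation}
So, for each $\varepsilon>0$, all but $o(n)$ of the examples with $y_i=s(z_i)$ and $\varepsilon\le m(z_i)\le\frac12-\varepsilon$ are free. Letting $\varepsilon\downarrow0$ completes the proof of $(a)$.

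For $(b)$, it suffices to treat subsequences on which $t_{k(n)}$ tends to infinity or is bounded. In the first case $\|\rho^k\|_n\to0$ by Proposition \ref{apriori}$(b)$. Proposition \ref{dual} gives
\[
\cE_n(F^k)\le\cE_n(h)+\|h\|_\cH^2/(4Cn)+\|\rho^k\|_n\qquad\forall\,h\in\cH,
\]
and Proposition \ref{cons}$(a)$ applies. In the second case we may use \eqref{popconv} for the last step, with $t>0$ or $\xi_0=0$. Either condition gives $\xi_t(z,s)=mS_t$, and therefore
\[
\xi_t(z,s)+\sigma-\xi_{t+\sigma}(z,s)\ge\sigma(1-2m),\qquad C-\xi_{t+\sigma}(z,s)\ge C(1-2m).
\]
Let $F$ be the decision function produced by this step. Where $y=s$ and $sF\le0$, the bracket in \eqref{popconv} is at least $\min\{C,\xi_t+\sigma\}$, so the integrand is at least $\min\{C,\sigma\}(1-2m)$. Since $P(y=s\mid z)\ge\frac12$, \eqref{excess} gives $R(F)\to R^*$.

The first claim of $(c)$ follows from \eqref{popconv}, because \eqref{interior} puts $\xi_{t+\sigma}(z,s)$ in $(0,C)$ when $0<m<\frac12$. For the second, note that $\xi_t=\xi_C$ for all $t\ge C$. By $(a)$, $\|\rho^k\|_n\to0$ and $\|x^k\|_n^2\to P\xi_C^2\ge C^2R^*$. Since $x^k=\Pi(x^k-Qx^k+\ve+\rho^k)$, we have $\|r(x^k)\|\le\|\rho^k\|$, and the claim follows.
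\end{proof}

\begin{remark}
(i) From a zero start, the limit in $(c)$ is $2\eta-1$ when $t_k\le C/2$ and $s$ when $t_{k-1}\ge C$. Thus the method first estimates the conditional probability and then turns it into the Bayes rule.

(ii) Suppose that $m\equiv0.1$, and fix $\tau$ and $\{\sigma_j\}$. For large $n$, the method stops no later than the first $k$ with $t_{k-1}\ge C$. Every outer iterate up to then has at least $(0.9-o(1))n$ free variables, whichever start satisfying (A3) is used.

(iii) After a warm start, $k=1$ must be excluded in $(b)$. If $\xi_0(z,s)=0$ and $\xi_0(z,-s)=C$, as happens where the warm start predicts $s$ with margin greater than one, then $sF_{0,\sigma_0}\le1-mC/\sigma_0$. This is negative when $\sigma_0<mC$.
\end{remark}

\section{The stopping criterion}\label{S4}

Theorem \ref{T1}$(b)$ makes no use of \eqref{test}. In this section, we determine what \eqref{test} guarantees by itself. With $x\in\Omega$ we now associate $F=f_x+b$, where $b$ is any multiplier of the projection in \eqref{test}, so that $r:=r(x)=x-[x+\ve-yF]$. The worst accepted error is
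\[
W_n(\tau):=\sup\{R(F)\mid x\in\Omega,\ \Rk(x)<\tau\}.
\]
Put $\theta:=\|r\|_1/n$, so that $\theta\le(1+C)\Rk(x)$. Proposition \ref{dual}, applied to the point $x-r\in\Omega$ with $\rho=r$, gives
\begin{equation}\label{key}
C\cE_n(F)+\frac1n\langle f_x-f_r,f_x-h\rangle_\cH\le C\cE_n(h+\beta)+C\theta\qquad\forall\,h\in\cH,\ \beta\in\R.
\end{equation}
The choice $h=f_x$ shows that $b$ minimizes the empirical hinge risk over all offsets up to $\theta$, which justifies its use. The choice $h=0$, $\beta=0$ gives $\|f_x\|_\cH^2\le\theta n\|f_x\|_\cH+Cn(1+\theta)$. Hence
\begin{equation}\label{small}
\theta\to0\quad\Longrightarrow\quad\|f_x\|_\cH=o(n).
\end{equation}
Let $\chi(t):=\min\{1,(1-2t)_+\}$ and $\kappa:=\max\{1,2C\}$. If $y_iF(z_i)\le\frac12$, then $C-x_i\le\kappa|r_i|$, and if $y_iF(z_i)\ge\frac32$, then $x_i\le\kappa|r_i|$. Therefore
\begin{equation}\label{compl}
\begin{aligned}
x_i-C\chi(y_iF(z_i))&\ge-\kappa|r_i|&&\text{for all }i,\\
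|x_i-C\chi(y_iF(z_i))|&\le\kappa|r_i|&&\text{if }|F(z_i)|\ge2 .
\end{aligned}
\end{equation}

\subsection{The tolerance for arbitrary distributions}

Define the concave function
\[
\Gamma(t):=\frac{t(2-3t)}{1-t}=3t+1-\frac1{1-t},\qquad0\le t\le\frac12 .
\]
It satisfies $\Gamma(t)>t$ on $(0,\frac12)$ and $\Gamma(t)>\frac12$ on $(\frac13,\frac12)$.

\begin{theorem}\label{T2}
Let $\tau_n>0$ be a nonrandom sequence.

$(a)$ If $\tau_n=O(n^{-1/2})$, then $W_n(\tau_n)\to R^*$ almost surely.

$(b)$ If $K$ is the RBF kernel and $\tau_n\to0$, then $\limsup W_n(\tau_n)\le\E\,\Gamma(m)\le\Gamma(R^*)$ almost surely.

$(c)$ Let $K$ be the RBF kernel and $\limsup\sqrt n\,\tau_n=\infty$. For all $R_0\in(0,\frac12)$ and $\varepsilon>0$, there is a distribution with $R^*=R_0$ for which $\limsup W_n(\tau_n)\ge\Gamma(R_0)-\varepsilon$ almost surely.
\end{theorem}

\begin{proof}[Proof of $(a)$]
Take accepted points $x$ along any subsequence. Then $\|r\|\le A$ for a constant $A$. Put $u=f_x/\sqrt n$ and $v=f_r/\sqrt n$, so that
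\begin{equation}\label{vbound}
|\langle v,g\rangle_\cH|\le A\|g\|_\infty\le A\|g\|_\cH\qquad\forall\,g\in\cH .
\end{equation}
By \eqref{key} with $h=0$ and $\beta=0$, both $\|u\|_\cH$ and $\cE_n(F)$ are bounded. Since both labels occur with positive frequency, $|b|\le\|f_x\|_\infty+O(1)=O(\sqrt n)$. Pass to a subsequence on which $u\to\bar u$ weakly and $b/\sqrt n\to\bar b$. As $\phi(Z)$ is compact, $\|u-\bar u\|_\infty\to0$. Hence
\[
P\big(-y(\bar u+\bar b)\big)_+=\lim P_n(-yF/\sqrt n)_+\le\lim\cE_n(F)/\sqrt n=0 .
\]
By continuity, $y(\bar u+\bar b)\ge0$ on the support of $P$, and so at every example.

Given $h_0\in\cH$, use \eqref{key} with $h=h_0+\sqrt n\,\bar u$ and $\beta=\sqrt n\,\bar b$. Then $\cE_n(h+\beta)\le\cE_n(h_0)$. By weak convergence and \eqref{vbound}, the inner product term is
\[
\langle u-v,u-\bar u-h_0/\sqrt n\rangle_\cH=\|u-\bar u\|_\cH^2+\langle\bar u-v,u-\bar u\rangle_\cH+o(1)\ge-o(1).
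\]
Thus $\limsup\cE_n(F)\le\cE(h_0)$, and $R(F)\to R^*$ by Proposition \ref{cons}$(a)$.
\end{proof}

\begin{proof}[Proof of $(b)$]
Let $\gamma=(1-2m)/(1-m)\in[0,1]$. For accepted points, \eqref{small} and Proposition \ref{cons}$(b)$ give $\langle x,ys\gamma\rangle_n\to0$. Using \eqref{compl} where $y=s$, and $x_i\le C$ elsewhere, we obtain
\[
P_n\big(\gamma\chi(yF)\one\{y=s\}\big)\le P_n\big(\gamma\one\{y\ne s\}\big)+o(1).
\]
By Proposition \ref{ulln}, $\E[(1-2m)\chi(sF)]\le\E[m\gamma]+o(1)$. Now apply \eqref{excess}, the identity $m+m\gamma=\Gamma(m)$, and Jensen's inequality.
\end{proof}

In part $(c)$, the noisy inputs form tight clusters at infinitely many scales. Small multipliers on the noiseless examples then create a decision function that is steep enough to change sign inside every cluster.

\begin{proof}[Proof of $(c)$]
We may assume that $\tau_n\le1$. All inputs lie on the first coordinate axis, which we identify with $[-1,1]$. Choose $\mu>0$ so small that $m_0:=R_0/(1-\mu)<\frac12$ and $(1-\mu)\Gamma(m_0)\ge\Gamma(R_0)-\varepsilon$. Let $s$ be a uniform random sign. With probability $\mu$ the example is \emph{clean}, and $(z,y)=(s,s)$. Otherwise it is \emph{noisy}: $z=s\zeta$, and $y$ equals $s$ flipped independently with probability $m_0$. Here $\zeta\in[\frac14,\frac34]$ is an independent random variable. Then $s=\sign z$ is the Bayes rule and $R^*=R_0$. We construct $\zeta$ as the limit of finitely valued variables $\zeta_j$, starting with $\zeta_1=\frac12$ and $n_0=1$.

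\emph{Step 1: the recursion.} Suppose that $\zeta_j$ takes $N$ values. Let $U$ consist of these values, their negatives, and $\pm1$. The kernel matrix of $U$ is positive definite. So there is a unique $h=\sum_{u\in U}c_u\phi(u)$ with $h(\pm1)=\pm1$ that vanishes on the rest of $U$. By symmetry $c_{-u}=-c_u$, so $h$ is odd, $\sum_uc_u=0$ and $2c_1=\|h\|_\cH^2>0$. The function $h(t)\exp(t^2/2\alpha)$ is a nontrivial combination of $2N+2$ real exponentials, and thus has at most $2N+1$ real zeros counted with multiplicity. It vanishes at $0$ and at $2N$ points of $U$, so all these zeros are simple.

Let $B_j\in\{0,1\}$ be a new independent variable with $P(B_j=0)=a:=m_0/(1-m_0)$. For an integer $n=n_j>n_{j-1}$, put
\[
M:=n^{3/4}\tau_n^{1/2},\qquad\zeta_{j+1}:=\zeta_j+\frac{3B_j}{Mh'(\zeta_j)} .
\]
In the rest of the proof, constants depend only on $C,\alpha,\mu,m_0$ and the law of $\zeta_j$, and $o(\cdot)$ refers to $\sqrt n\,\tau_n\to\infty$. Thus $n=o(M^2)$ and $M/n=o(\tau_n)$. We choose $n_j$ with $\sqrt n\,\tau_n$ large enough for the steps below and for $|\zeta_{j+1}-\zeta_j|\le2^{-j-2}n_{j-1}^{-2}$. This keeps every $\zeta_j$ in $[\frac14,\frac34]$ and ensures $|\zeta-\zeta_{j+1}|\le n_j^{-2}$. We use nothing else about the later stages.

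\emph{Step 2: a balanced vector.} Write $s_i$ and $B^{(i)}$ for the copies of $s$ and $B_j$ that belong to example $i$. Let $u_i\in U$ be its copy of $s\zeta_j$ if it is noisy, and $u_i=z_i$ if it is clean. Since $h'$ is even, a noisy example satisfies
\begin{equation}\label{disp}
z_i-u_i=\frac{3s_iB^{(i)}}{Mh'(u_i)}+O(n^{-2}).
\end{equation}
Set $\bar x_i=C$ if example $i$ is noisy and either $B^{(i)}=0$ or $y_i=-s_i$. Set $\bar x_i=0$ otherwise. Since $a(1-m_0)=m_0$, we have $\E[\bar x_iy_i\mid u_i]=0$. By Chebyshev's inequality, the following hold outside an event of probability $O(n/M^2)\le2^{-j}$: each possible value of $(u_i,B^{(i)},y_i)$ occurs at least half as often as expected, and $|\sum_{i:u_i=u}\bar x_iy_i|\le M$ for all $u\in U$. Assume this from now on.

\emph{Step 3: the point $x$.} Since $\phi$ is Lipschitz, $g:=\sum_i\bar x_iy_i(\phi(z_i)-\phi(u_i))$ has norm $O(n/M)$. Choose $b_0$ and $(c'_u)_{u\in U}$ with $\sum_uc'_u=0$ so that
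\[
F_0:=Mh+\sum_uc'_u\phi(u)+g+b_0
\]
equals $\pm M$ at $\pm1$ and $-\sign u$ at the other points $u\in U$. The matrix of this linear system is the kernel matrix of $U$ bordered by ones, which is nonsingular and independent of $n$. Hence $b_0$ and $c'_u$ are $O(n/M)$, and so is the derivative of $F_0-Mh$. By \eqref{disp} and Taylor's formula, a noisy example satisfies
\begin{equation}\label{values}
F_0(z_i)=\begin{cases}-s_i+O(M/n^2),&B^{(i)}=0,\\ 2s_i+o(1),&B^{(i)}=1.\end{cases}
\end{equation}
We modify $\bar x$ to a vector $x$ with $\sum_{i:u_i=u}x_iy_i=Mc_u+c'_u$ for every $u\in U$. For $u=\pm1$ the right-hand side has the sign of $u$, and we raise the multipliers of the clean examples at $u$ by equal amounts. For any other $u$, we lower by equal amounts the multipliers with $u_i=u$, $B^{(i)}=0$ and the label that gives a change of the required sign. Every entry changes by $O(M/n)=o(1)$, and the right-hand sides sum to zero, so $x\in\Omega$. Only entries with $|z_i-u_i|\le n^{-2}$ change, so $\|f_x+b_0-F_0\|_\infty=O(M/n^2)$.

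\emph{Step 4: the residual.} Let $\hat x(\beta):=[x+\ve-y(f_x+b_0+\beta)]$, and let $I$ be the set of noisy examples with $B^{(i)}=0$ and $y_i=-s_i$. For $|\beta|\le\min\{C,\frac12\}$, \eqref{values} and $F_0(\pm1)=\pm M$ give
\[
\hat x_i(\beta)=\bar x_i\quad(i\notin I),\qquad\hat x_i(\beta)=\bar x_i-(y_i\beta)_++O(M/n)\quad(i\in I).
\]
Therefore $y^T\hat x(\beta)=-\beta\cdot\#\{i\in I:y_i=\sign\beta\}+O(M)$, and both counts are of order $n$. Since $y^T\hat x(\beta)$ is nonincreasing on $\R$, each of its zeros is $O(M/n)$. At such a zero, $r=x-\hat x(\beta)$ has entries $O(M/n)$, while $\|x\|$ is of order $\sqrt n$. Hence $\Rk(x)=O(M/n)<\tau_n$.

The estimates \eqref{disp} and \eqref{values} also hold for a new example. So $\sign F$ differs from $s$ exactly on the noisy examples with $B_j=0$, and
\[
R(F)=(1-\mu)\big(a(1-m_0)+(1-a)m_0\big)=(1-\mu)\Gamma(m_0).
\]
By the Borel--Cantelli lemma, almost surely such a point $x$ exists for $n=n_j$ and all large $j$.
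\end{proof}

\subsection{The tolerance for distributions with a density}

In this subsection, $K$ is the RBF kernel and the inputs have a Lebesgue density. Let $R_{\rm NN}:=2\E[\eta(1-\eta)]$ be the limiting error of the nearest neighbor rule \cite{CH}. It exceeds $R^*$ whenever $P(0<m<\frac12)>0$. We first show that a small residual together with a large decision function forces exactly this error.

\begin{proposition}\label{NN}
If $x\in\Omega$, $\theta\to0$ and $\|F\|_\infty\ge n^{1/4}$, then $R(F)\to R_{\rm NN}$. If also $R^*>0$, then $\Rk(x)=O(\sqrt\theta)$.
\end{proposition}

\begin{proof}
By \eqref{remez}, the set $\{|F|\le3\}$ has measure at most $c_q(9n^{-1/4})^{1/D_n}\to0$. Hence $P(|F|\le3)\to0$, and $P_n(|F|\le2)\to0$ by Proposition \ref{ulln}. Now \eqref{compl} gives $\|x-C\chi(yF)\|_n\to0$. By \eqref{small}, Proposition \ref{cons}$(b)$ applies with $g=2\eta-1$. Together with Proposition \ref{ulln}, it gives $\E[y(2\eta-1)\chi(yF)]\to0$. Where $|F|>3$ we have $\chi(yF)=\one\{y\ne\sign F\}$. For either value of $\sign F(z)$,
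\[
\E\big[y(2\eta-1)\one\{y\ne\sign F\}\mid z\big]=P(y\ne\sign F\mid z)-2\eta(1-\eta).
\]
Thus $R(F)\to R_{\rm NN}$. In the same way $\|x\|_n^2\to C^2R_{\rm NN}\ge C^2R^*$. Since $\|r\|_n^2\le C\theta$, the second claim follows.
\end{proof}

Such points are obtained by solving \eqref{P} exactly with slightly changed bounds.

\begin{proposition}\label{build}
Let $\pi$ be a quadratic polynomial that is nonnegative on $Z$, and let $a>1$. Suppose that $P(y=1,\pi\ge a)>0$ and $P(y=-1,\pi\le1)>0$. Put $D=\lfloor\Lambda_n/4\rfloor$. For all large $n$, there is $x\in\Omega$ with
\[
\|F\|_\infty\ge n^{1/4}\qquad\text{and}\qquad\theta\le2a^{-D/2}+2CP_n(y=-1,\pi>1).
\]
\end{proposition}

\begin{proof}
Let $x$ minimize $d$ over $\Omega$ under the additional constraints
\[
x_i\ge a^{-D/2}\ \text{ if }y_i=1,\ \pi(z_i)\ge a;\qquad x_i=0\ \text{ if }y_i=-1,\ \pi(z_i)>1 .
\]
They are feasible for large $n$, since the negative examples with $\pi\le1$ can balance the lower bounds. By the KKT conditions, there is $b_0$ such that $x$ is the projection of $v:=x+\ve-y(f_x+b_0)$ onto the reduced box. Hence
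\[
\|x-[v]\|_1\le na^{-D/2}+Cn\,P_n(y=-1,\pi>1).
\]
We have $\Pi(x-Qx+\ve)=[v-(b-b_0)y]$. The numbers $y_i([v_i-(b-b_0)y_i]-[v_i])$ all have the same sign, and their sum is $-y^T[v]=y^T(x-[v])$. Therefore $\|r\|_1\le2\|x-[v]\|_1$, which is the bound on $\theta$.

Next, let $g(z):=\pi(z)^D\exp(-\|z\|^2/2\alpha)$. The power series of the kernel shows that $z^\nu\exp(-\|z\|^2/2\alpha)$ belongs to $\cH$ with norm at most $(\alpha^{|\nu|}\nu!)^{1/2}$ for every multi-index $\nu$. Thus $\|g\|_\cH\le\exp(O(D))\sqrt{(2D)!}=n^{1/4+o(1)}$. The additional constraints give, for large $n$,
\[
\langle f_x,g\rangle_\cH=\sum_ix_iy_ig(z_i)\ge a^{D/2}\exp(-q/2\alpha)\,nP_n(y=1,\pi\ge a)-Cn\ge n .
\]
So $\|f_x\|_\cH\ge n^{3/4-o(1)}$. Finally, $Cn\|F\|_\infty\ge\sum_ix_iy_iF(z_i)=\|f_x\|_\cH^2$, and hence $\|F\|_\infty\ge n^{1/2-o(1)}$.
\end{proof}

\begin{theorem}\label{T3}
Let $K$ be the RBF kernel, and let $\tau_n>0$ be a nonrandom sequence.

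$(a)$ If $\log(1/\tau_n)/\Lambda_n\to\infty$, then $W_n(\tau_n)\to R^*$ almost surely for every distribution whose inputs have a density.

$(b)$ Otherwise, there is a distribution with inputs uniform on $Z$ for which, almost surely, $\limsup W_n(\tau_n)\ge R_{\rm NN}>R^*$.

$(c)$ If the inputs have a density and $R^*>0$, then almost surely there are points $x\in\Omega$ with $\Rk(x)\to0$ and $R(F)\to R_{\rm NN}$. In particular, $\liminf W_n(\tau)\ge R_{\rm NN}$ for every fixed $\tau>0$.
\end{theorem}

\begin{proof}
To prove $(a)$, suppose that accepted points satisfy $R(F)\ge R^*+\varepsilon$ along a subsequence, and put $M=\|F\|_\infty$. Since $y^Tr=0$, we have $\langle f_r,f_x\rangle_\cH=\sum_ir_iy_iF(z_i)\le\theta nM$. So \eqref{key} gives
\begin{equation}\label{key2}
C\cE_n(F)\le C\cE_n(h)+\frac{\|h\|_\cH^2}{4n}+\theta(C+M+\|h\|_\cH)\qquad\forall\,h\in\cH .
\end{equation}
In particular, $\cE_n(F)\le2+\theta M/C$ for large $n$. Let $\lambda:=4(2+\theta M/C)/\varepsilon\ge1$. Proposition \ref{ulln}, applied to $F/\lambda$, gives
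\[
P(yF\le-\lambda)\le P\min\{1,(-yF/\lambda)_+\}\le\cE_n(F)/\lambda+o(1)\le\varepsilon/4+o(1).
\]
As $P(yF\le0)\ge\varepsilon$, it follows that $P(|F|\le\lambda)\ge\varepsilon/2$ for large $n$. By absolute continuity, the Lebesgue measure of $\{|F|\le\lambda\}$ is bounded away from zero. Then \eqref{remez} gives $M\le\exp(O(\Lambda_n))(1+\theta M)$. By hypothesis, $\theta\exp(O(\Lambda_n))\to0$. Hence $M\le\exp(O(\Lambda_n))$ and $\theta M\to0$. Now \eqref{key2} and Proposition \ref{cons}$(a)$ give $R(F)\to R^*$, a contradiction.

For $(b)$, there is $A>0$ such that $\tau_n\ge\exp(-A\Lambda_n)$ infinitely often. Choose $a>\exp(16A)$ and $\pi(z)=4a\|z\|^2$. Let $z$ be uniform on $Z$, with $\eta=\frac14$ on $\{\pi\le1\}$ and $\eta=1$ elsewhere. Then $R_{\rm NN}>R^*>0$, and Proposition \ref{build} gives points with $\theta\le2a^{-D/2}$. By Proposition \ref{NN}, they satisfy $R(F)\to R_{\rm NN}$ and
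\[
\Rk(x)=O(a^{-\Lambda_n/16})=o(\exp(-A\Lambda_n)).
\]

For $(c)$, take $z_0$ in the support of the law of $z$ given $y=1$, and put
\[
\pi_j(z):=\frac{4q-\|z-z_0\|^2}{4q-j^{-2}},\qquad a_j:=\frac{4q-(2j)^{-2}}{4q-j^{-2}} .
\]
The sets $\{\pi_j>1\}$ and $\{\pi_j\ge a_j\}$ are balls about $z_0$ of radii $1/j$ and $1/(2j)$. So $P(\pi_j>1)\to0$, and Proposition \ref{build} applies for every large $j$. Letting $j=j(n)$ tend to infinity slowly enough on our sample path, we obtain points with $\theta\to0$ and $\|F\|_\infty\ge n^{1/4}$. Proposition \ref{NN} completes the proof.
\end{proof}

\section{Conclusion}\label{S5}

We have determined the large-sample limit of the outer iterates of the SSsNAL method and the tolerance at which its stopping criterion becomes a statistical guarantee. The AL iterates are consistent at any tolerance, because they follow the path \eqref{path}. The same path shows that, on noisy data and from the starts considered here, they cannot be sparse unless the sum of the penalty parameters grows with $n$. For an arbitrary solver, a fixed relative KKT tolerance does not guarantee consistency, so equal residuals need not mean equally good classifiers. All of these results are asymptotic, with $C$, the kernel and the dimension fixed. The convergence given by the proof of Proposition \ref{NN} is very slow, and we do not claim that the limits are reached at the sample sizes used in \cite{Niu}.

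\end{document}
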